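# Finite-Sample Coverage of the Dirichlet-Multinomial Posterior in Stratified Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

The design-based coverage of Bayes bounds for a finite population total is studied under stratified simple random sampling without replacement. The strata have independent Dirichlet-multinomial priors whose index measure is a unit mass at zero. It is shown that if the population variables are 0 or 1, then every posterior quantile of the total is a lower confidence bound with at least its nominal coverage. This holds for any number of strata and all stratum and sample sizes, and it gives valid Bayes bounds for population quantiles. For arbitrary nonnegative variables the statement is false. It becomes true if one observation, the least favorable in the whole sample, is deleted and the largest remaining observation is subtracted from the quantile. If the variables lie in $[0,1]$ and the sum over strata of the reciprocal sampling fractions is negligible relative to the standard error of the total, the corrected bound is asymptotically equivalent to Neyman's.

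*Key words and phrases.* Finite population, Dirichlet-multinomial process, Pólya posterior, stratified sampling, finite-sample confidence bound.

## 1. Introduction

Ericson (1969) introduced Dirichlet-multinomial priors for a finite population with finitely many categories, and Scott (1971) proved asymptotic normality of the posterior. Binder (1982) considered stratified populations. Lo (1986) extended the prior to arbitrary population variables and showed that the Bayes intervals agree with the design-based ones as the numbers of observed and unobserved units tend to infinity. The noninformative form of this posterior is the finite population Bayesian bootstrap of Lo (1988), or the Pólya posterior of Ghosh and Meeden (1997). Limit theorems leave open whether a posterior probability can be read as a confidence level for the population and sample size at hand.

For independent sampling the answer is known. Gaffke (2005) conjectured, and Vlassis and Thomas (2026) proved, that the Dirichlet posterior with one prior observation at zero gives a valid lower bound for a nonnegative mean. Ming et al. (2026) proved its efficiency. Rodríguez (2026) showed that the corresponding statement fails for sampling without replacement. For one stratum of size $N$ and a sample of size $n$, he restored validity by subtracting $n$ times the largest observation from the posterior quantile of the total. For a nondegenerate bounded population this correction is negligible only if $n^{3/2}/N\to0$.

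Other valid procedures are not posterior quantiles. They include the betting interval of Martinez-Taboada and Ramdas (2026) for one stratum, and the stratified methods of Wendell and Schmee (1996) and Spertus, Sridhar and Stark (2024), which optimize over the unknown stratum totals.

In this paper we give finite-sample guarantees for the posterior under every stratified simple random sampling design. Section 2 defines the posterior. In Section 3 we prove that no correction is needed for counts, and hence for population quantiles. In Section 4 we prove that, for arbitrary nonnegative variables, it suffices to delete one observation and subtract one observed value, whatever the number of strata and the sampling fractions. In Section 5 we show that this correction is asymptotically negligible for bounded variables under a condition on the sampling fractions. For one stratum with sample variance bounded away from zero, the condition is Lo's: $n\to\infty$ and $N-n\to\infty$.

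## 2. The posterior distribution

The population consists of $H$ strata of sizes $N_1,\dots,N_H$. Unit $i$ has a fixed value $x_i\ge0$, and $T=\sum_i x_i$. The sample $S$ is the union of independent simple random samples without replacement of sizes $n_1,\dots,n_H$. Probability under this design is denoted by $P$. A completely enumerated stratum adds the same constant to the total and to its posterior version, so we set such strata aside. We therefore assume $0\le n_h<N_h$ and $\sum_h n_h\ge1$. Throughout, $0<\gamma<1$.

For a set $s$ of units, let $s_h$ be its part in stratum $h$, let $m_h=N_h-|s_h|$, and let $x(s)=\sum_{i\in s}x_i$. Suppose a stratum has a Dirichlet-multinomial prior with index measure $\alpha$. By Theorem 2.1 of Lo (1986), its $m_h$ unobserved variables are a posteriori Dirichlet-multinomial with index measure $\alpha+\sum_{i\in s_h}\delta_{x_i}$. We use this formula with $\alpha=\delta_0$, understood as the limit of $\delta_0+\varepsilon\alpha'$ as $\varepsilon\to0$. Explicitly, the posterior is as follows.

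**DEFINITION 2.1.** Adjoin to each $s_h$ a fictitious unit $0$ of value zero, and call the resulting set $C_h$. Independently for each $h$, let $(w_i,\ i\in C_h)$ be uniformly distributed on the nonnegative integer vectors with sum $m_h$. Denote this distribution by $P^*$, and put

$$T^*=x(s)+\sum_i w_ix_i,\qquad K(s,t)=P^*\{T^*\le t\},\qquad q_\gamma(s)=\min\{t:K(s,t)>\gamma\}.$$

Equivalently, the unobserved values in stratum $h$ are $m_h$ draws from a Pólya urn that starts with one ball for each member of $C_h$. The quantile $q_\gamma(s)$ is the $(1-\gamma)$ Bayes lower bound for $T$, and

$$T<q_\gamma(s)\quad\text{if and only if}\quad K(s,T)\le\gamma. \tag{2.1}$$

Example 2 of Rodríguez (2026) shows that $P\{T<q_\gamma(S)\}$ can exceed $\gamma$ when $H=1$. With several strata the excess can be substantial at the usual levels.

**EXAMPLE 2.1.** Let $(k_1,\dots,k_4)=(1,2,6,42)$, $N_h=20k_h$ and $n_h=1$. Suppose stratum $h$ has one nonzero value, $1/(k_h+1)$. Then $T=1805/1806<1$. If the nonzero unit of stratum $h$ is sampled, then $T^*\ge W/(k_h+1)$ with $W$ uniform on $\{1,\dots,N_h\}$. Hence $K(S,T)\le k_h/N_h=0.05$. The 95% Bayes bound therefore fails with probability at least $1-\prod_h(1-1/N_h)>0.082$.

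## 3. Coverage for counts and quantiles

For 0–1 variables the posterior is a convolution of beta-binomial distributions. It is a finite population analogue of the melded confidence distributions of Fay, Proschan and Brittain (2015). We take from Vlassis and Thomas (2026) the idea of dominating a product measure by measures carried by chains. They insert one two-point variable at a time, whereas we merge two entire chains by means of an explicit identity.

For nonnegative summable functions on the integers, write $f\preceq g$ if $f(t')g(t)\le f(t)g(t')$ whenever $t<t'$. A log-concave probability function is understood to have an interval as its support. We use two standard facts (Karlin (1968)): convolution with a log-concave probability function preserves $\preceq$, and it preserves log-concavity.

**DEFINITION 3.1.** Let $f_0,\dots,f_r$ be strictly positive log-concave probability functions on the integers, with distribution functions $F_0,\dots,F_r$. Put

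$$f_{k+1/2}(t)=F_k(t-1)-F_{k+1}(t-1),\qquad 0\le k<r.$$

The sequence is a *ladder* if these functions are strictly positive and

$$f_0\preceq f_{1/2}\preceq f_1\preceq\dots\preceq f_r.$$

Its *level measure* at an integer $M$ is the measure $\nu$ on $\{0,\dots,r\}$ with $\nu\{k,\dots,r\}=F_k(M)$.

Consider two ladders $f_0,\dots,f_r$ and $f'_0,\dots,f'_{r'}$, with level measures $\nu$ at $M$ and $\nu'$ at $M'$. Let $Y_k\sim f_k$ and $Y'_l\sim f'_l$ be independent, and put

$$t_0=M+M',\qquad G(k,l)=\Pr\{Y_k+Y'_l\le t_0\}.$$

A *path* $\Gamma$ runs from $(0,0)$ to $(r,r')$ by unit steps to the right or upward. The functions $f_k*f'_l$ along a path again form a ladder. Indeed, the intermediate function of a step is $f_{k+1/2}*f'_l$ or $f_k*f'_{l+1/2}$, so the two facts above apply. Let $\nu_\Gamma$ be the level measure of this ladder at $t_0$, regarded as a measure on the grid.

A subset $A$ of the grid is *increasing* if it is closed under increasing any coordinate. For a nonempty increasing set,

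$$\nu_\Gamma(A)=\max\{G(v):v\in\Gamma\cap A\}. \tag{3.1}$$

**LEMMA 3.1.** *There are paths $\Gamma(u)$, $0<u<1$, such that for every increasing set $A$,*

$$(\nu\times\nu')(A)\le\int_0^1\nu_{\Gamma(u)}(A)\,du.$$

**PROOF.** For integer or half-integer indices $a$ and $a'$, define

$$\theta(a,a')=\frac{\sum_{t>M}f_a(t)f'_{a'}(t_0+1-t)}{\sum_t f_a(t)f'_{a'}(t_0+1-t)}. \tag{3.2}$$

Increasing $a$ multiplies the summand by a nondecreasing function of $t$, and increasing $a'$ multiplies it by a nonincreasing one. Hence $\theta$ is nondecreasing in $a$ and nonincreasing in $a'$.

From a point $(k,l)$ with $k<r$ and $l<r'$, let $\Gamma(u)$ step to the right if $\theta(k+\frac12,l+\frac12)\le u$, and upward otherwise. Its other steps are forced.

Let $B(k,l)=\Pr\{Y_k+Y'_l\le t_0,\ Y_k>M\}$. Conditioning on either variable gives

$$B(k,l)=\sum_{t>M}f_k(t)F'_l(t_0-t)=\sum_{t>M}[F_k(t-1)-F_k(M)]\,f'_l(t_0+1-t).$$

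The denominator in (3.2) equals $G(k,l)-G(k,l+1)$ at $(k,l+\frac12)$, and $G(k,l)-G(k+1,l)$ at $(k+\frac12,l)$. Therefore

$$B(k,l)-B(k,l+1)=\theta(k,l+\tfrac12)\,[G(k,l)-G(k,l+1)], \tag{3.3}$$

$$B(k,l)-B(k+1,l)=\theta(k+\tfrac12,l)\,[G(k,l)-G(k+1,l)]-\nu\{k\}F'_l(M'). \tag{3.4}$$

Suppose $A$ is nonempty. Start at its leftmost point $v_0$ in the top row. Step down whenever this stays in $A$, and otherwise step to the right, until the lowest point $v_J$ of $A$ in the last column is reached. Let $\theta_j$ be the value of $\theta$ at the midpoint of $v_{j-1}$ and $v_j$, and put $\theta_0=0$ and $\theta_{J+1}=1$. The monotonicity of $\theta$ gives $\theta_0\le\theta_1\le\dots\le\theta_{J+1}$.

A step to the right starts from the lowest point of $A$ in its column. The term subtracted in (3.4) is thus the $\nu\times\nu'$ measure of that column of $A$. If $v_J=(r,l)$, the last column has measure

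$$F_r(M)F'_l(M')\le G(v_J)-B(v_J).$$

Summing (3.3) and (3.4) along $v_0,\dots,v_J$ and discarding $-B(v_0)$, we obtain

$$(\nu\times\nu')(A)\le\sum_{j=1}^J\theta_j[G(v_{j-1})-G(v_j)]+G(v_J)=\sum_{j=0}^J(\theta_{j+1}-\theta_j)G(v_j). \tag{3.5}$$

By (3.1) and (3.5), it suffices to show that $\Gamma(u)$ passes through $v_j=(k,l)$ whenever $\theta_j\le u<\theta_{j+1}$. If it does not, it leaves the rectangle $[0,k]\times[0,l]$ in one of two ways.

(i) It steps to the right from $(k,l')$ with $l'<l$. Then $k<r$, so $j<J$. The midpoint defining $\theta_{j+1}$ is $(k+\frac12,l)$ or $(k,l-\frac12)$. Hence $u\ge\theta(k+\frac12,l'+\frac12)\ge\theta_{j+1}$.

(ii) It steps upward from $(k',l)$ with $k'<k$. Then $l<r'$, so $j>0$. The midpoint defining $\theta_j$ is $(k-\frac12,l)$ or $(k,l+\frac12)$. Hence $u<\theta(k'+\frac12,l+\frac12)\le\theta_j$.

Both contradict the choice of $u$. □

**LEMMA 3.2.** *For $h=1,\dots,H$, let the distributions of $Y_{h,0},\dots,Y_{h,r_h}$ form a ladder with level measure $\nu_h$ at $M_h$, and let variables with different $h$ be independent. For every nonempty increasing $A\subset\prod_h\{0,\dots,r_h\}$,*

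$$(\nu_1\times\dots\times\nu_H)(A)\le\max_{k\in A}\Pr\Big\{\sum_hY_{h,k_h}\le\sum_hM_h\Big\}.$$

**PROOF.** For $H=1$ this is the definition of $\nu_1$. For $H>1$, apply Lemma 3.1 to each section of $A$ obtained by fixing $k_3,\dots,k_H$. The paths do not depend on the section, so the left side is at most

$$\int_0^1(\nu_{\Gamma(u)}\times\nu_3\times\dots\times\nu_H)(A)\,du.$$

For each $u$, the integrand involves $H-1$ ladders and an increasing set. The result follows by induction. □

**THEOREM 3.1.** *Suppose every $x_i$ is 0 or 1. Then, for all $H$, all stratum and sample sizes, and all $\gamma$,*

$$P\{T\ge q_\gamma(S)\}\ge1-\gamma.$$

**PROOF.** Consider a stratum of size $N$, with sample size $n$, containing $M$ ones. Let $Y_k$ be the $k$th smallest element of a uniformly chosen $n$-subset of $\{1,\dots,N\}$, and let $Y_0=0$. The $n+1$ gaps of this subset are uniform on the nonnegative integer vectors with sum $N-n$. Hence $Y_k$ has the posterior distribution of the stratum total when $k$ ones are observed. Numbering the ones first also shows that

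$$P\{\text{at least $k$ ones are sampled in the stratum}\}=\Pr\{Y_k\le M\}. \tag{3.6}$$

For $k\ge1$, the probability function of $Y_k$ is

$$f_k(t)=\binom{t-1}{k-1}\binom{N-t}{n-k}\Big/\binom Nn,\qquad k\le t\le N-n+k,$$

which is log-concave. So is the point mass $f_0$. For $0\le k<n$,

$$f_{k+1/2}(t)=\binom{t-1}{k}\binom{N-t+1}{n-k}\Big/\binom Nn,\qquad k+1\le t\le N-n+k+1.$$

On this last range,

$$\frac{f_{k+1}(t)}{f_{k+1/2}(t)}=\frac{n-k}{N-t+1},\qquad \frac{f_k(t)}{f_{k+1/2}(t)}=\frac{k}{t-k}\Big(1-\frac{n-k}{N-t+1}\Big).$$

The first ratio is increasing and the second is nonincreasing. Outside the range, $f_{k+1/2}$ and $f_{k+1}$ vanish, and $f_k$ has mass only at $t=k$, to its left. Thus $f_k\preceq f_{k+1/2}\preceq f_{k+1}$.

Convolve every $f_k$ with the probability function proportional to $\varepsilon^{|t|}$, where $0<\varepsilon<1$. This gives a ladder for each stratum. Let $A$ be the set of vectors of sample counts for which $K(S,T)\le\gamma$. It is increasing, and we may assume it is nonempty. Apply Lemma 3.2 to this fixed set and let $\varepsilon\to0$. By (3.6), the left side tends to $P\{K(S,T)\le\gamma\}$. The right side tends to the maximum of $K(\cdot,T)$ over $A$, which is at most $\gamma$. Now use (2.1). □

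Interchanging zeros and ones gives upper bounds. Applied to indicators, the theorem gives bounds for the population distribution function at any fixed point, in any dimension.

It also applies to quantiles, whose confidence intervals under stratification were studied by Sedransk and Meyer (1978). Let the population variables $X_i$ be real, with empirical distribution function $H_N$, where $N=\sum_hN_h$. For $0<p<1$, let $\xi=\min\{x:H_N(x)\ge p\}$. Let $\xi^*$ be the same quantile of the population completed by a posterior draw.

**COROLLARY 3.1.** *If every stratum has index measure $\delta_{-\infty}$, then $P\{P^*(\xi^*\le\xi)\le\gamma\}\le\gamma$. If every stratum has index measure $\delta_{+\infty}$, then $P\{P^*(\xi^*\ge\xi)\le\gamma\}\le\gamma$.*

**PROOF.** For the first assertion, take $x_i=I[X_i>\xi]$. Then $T\le(1-p)N$, so $T^*\le T$ implies $\xi^*\le\xi$. For the second, take $x_i=I[X_i<\xi]$. Then $T<pN$, so $T^*\le T$ implies $\xi^*\ge\xi$. In both cases the fictitious unit has indicator zero, and Theorem 3.1 applies. □

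**REMARK 3.1.** For one stratum, no monotone posterior can improve on Theorem 3.1. Suppose distribution functions $K'(k,\cdot)$ are nonincreasing in the sample count $k$ and give valid lower bounds at every level for every 0–1 population. Then $K'(k,M)$ is at least the probability of sampling $k$ or more ones when the total is $M$. By (3.6), this probability is $\Pr\{Y_k\le M\}$.

## 4. Coverage for arbitrary nonnegative variables

Let $b(s)$ be the largest value in $s$, with $b(\varnothing)=0$. Write $s-i$ for $s$ with unit $i$ removed, so that this unit is treated as unobserved.

**DEFINITION 4.1.** The corrected Bayes bound is

$$L_\gamma(s)=\min_{i\in s}\{q_\gamma(s-i)-b(s-i)\}. \tag{4.1}$$

Every observed value has coefficient at least one in $T^*$. Thus $T^*-b$, and hence $q_\gamma-b$ and $L_\gamma$, are nondecreasing in each observed value. In particular, only the largest observation of each stratum need be tried in (4.1).

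We compare both the design and the posterior with one auxiliary function. Let $d$ be a set of units with $m_h=N_h-|d_h|\ge1$ for all $h$. For real $g$ and $\lambda$, put $u_l=g+\lambda x_l$ and

$$\Pi_h(g,\lambda)=\prod_{l\in d_h}(1-e^{-u_l})_+,\qquad J_h(\lambda)=\int_0^\infty e^{-m_hg}\,\Pi_h(g,\lambda)\,dg,$$

$$\Phi_d(\lambda)=e^{-\lambda\{T-x(d)\}}\prod_hJ_h(\lambda).$$

The link between the design and the posterior is the inequality

$$(1-\gamma)\int_{-\infty}^0\Phi_d(\lambda)\,d\lambda\le\gamma\int_0^\infty\Phi_d(\lambda)\,d\lambda, \tag{4.2}$$

whose right side may be infinite.

For nonnegative functions of $\lambda$, write $F\trianglelefteq G$ if $F\le G$ for $\lambda>0$ and $F\ge G$ for $\lambda<0$. This relation is transitive and is preserved by sums, products and integration over $g$.

A family of samples is *increasing* if it is closed under replacing a sampled unit by an unsampled unit of larger value in the same stratum. A sample is *lowest* if, in each stratum, no sampled value exceeds an unsampled one. The next proof uses order sampling (Rosén (1997)) and counts pivotal changes in the manner of Russo (1981).

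**LEMMA 4.1.** *Let $A$ be an increasing family containing no lowest sample. Suppose (4.2) holds for $d=s-i$ whenever $s\in A$ and $i\in s$. Then $P\{S\in A\}\le\gamma$.*

**PROOF.** Give unit $l$ the key $E_l-\lambda x_l$, where the $E_l$ are independent standard exponential variables. Let $S(\lambda)$ consist of the $n_h$ units with the smallest keys in each stratum. Then $S(0)$ is distributed as $S$, and $S(\lambda)$ is a lowest sample for all sufficiently negative $\lambda$.

Almost surely, $S(\lambda)$ changes finitely often as $\lambda$ increases, and each change replaces one unit $j$ by a unit $i$ of the same stratum with $x_i>x_j$. Hence $S(\lambda)$ enters $A$ at most once and never leaves it.

Let $\phi_\sigma(\lambda)$ be the density of the event that the replacement $\sigma:d\cup\{j\}\to d\cup\{i\}$ occurs at time $\lambda$. Summing over the replacements that enter $A$, we have

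$$P\{S\in A\}=\sum_\sigma\int_{-\infty}^0\phi_\sigma,\qquad P\{S\notin A\}\ge\sum_\sigma\int_0^\infty\phi_\sigma. \tag{4.3}$$

By independence, $\phi_\sigma$ is a product over the strata. In the stratum $h$ of the replacement, the keys of $i$ and $j$ meet at some height $g$, with exactly the keys of $d_h$ below it. The map $(g,\lambda)\mapsto(u_i,u_j)$ has absolute Jacobian $x_i-x_j$. The factor of this stratum is therefore

$$(x_i-x_j)\int_{-\infty}^\infty I[u_i>0,u_j>0]\,\Pi_h\prod_{l\notin d_h}e^{-(u_l)_+}\,dg, \tag{4.4}$$

where $l$ ranges over the stratum. In any other stratum $h$, integrate over the smallest unsampled key. The factor is

$$\sum_{k\notin d_h}\int_{-\infty}^\infty I[u_k>0]\,\Pi_h\prod_{l\notin d_h}e^{-(u_l)_+}\,dg. \tag{4.5}$$

Let $R_h$ be the total of stratum $h$ outside $d_h$, so that $\sum_{l\notin d_h}u_l=m_hg+\lambda R_h$.

If $\lambda>0$, restrict each integral to $g>0$, where every $u_l$ is positive. Each integral is then at least $e^{-\lambda R_h}J_h(\lambda)$. If $\lambda<0$, the indicators force $g>0$, and $e^{-(u_l)_+}\le e^{-u_l}$. Each integral is then at most $e^{-\lambda R_h}J_h(\lambda)$.

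Since $\sum_hR_h=T-x(d)$, it follows that $c_\sigma\Phi_d\trianglelefteq\phi_\sigma$ for a constant $c_\sigma>0$. Thus (4.2) holds with $\phi_\sigma$ in place of $\Phi_d$. Summing and using (4.3) gives $(1-\gamma)P\{S\in A\}\le\gamma P\{S\notin A\}$. □

**LEMMA 4.2.** *If $q_\gamma(d)-b(d)>T$, then (4.2) holds.*

**PROOF.** Put $t=T+b(d)$ and $K=K(d,t)$, so that $K\le\gamma$. We embed the posterior given $d$ in a process indexed by $\lambda$ and examine the time at which its total falls to $t$ or below.

*Construction.* Fix a stratum and omit its subscript, so that $C$ consists of its units in $d$ and the fictitious unit. Independently for each $l\in C$, and for each stratum, take a sequence $\eta_{l1}>\eta_{l2}>\dots>0$ with

$$\Pr\{\eta_{lk}>u\}=e^{-ku},\qquad u>0.$$

Specifically, let $\eta_{lk}=-\log(1-e^{-\tau_{lk}})$, where $\tau_{lk}=\sum_{r\le k}E_{lr}/r$ for independent standard exponential $E_{lr}$. The displayed formula holds because $\tau_{lk}$ is distributed as the maximum of $k$ such variables. Exactly $k$ terms of the sequence exceed $u$ with probability $(1-e^{-u})e^{-ku}$ if $u>0$, and with probability zero otherwise.

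Form the keys $\eta_{lk}-\lambda x_l$. Let $w_l(\lambda)$ be the number of keys with first index $l$ among the $m$ largest keys of the stratum. All integrals below are over $\{g>0:\Pi(g,\lambda)>0\}$. On this set,

$$\frac{1-e^{-g}}{1-e^{-u_l}}\trianglelefteq1,\qquad l\in C. \tag{4.6}$$

Integrating over the $m$th largest key and using (4.6), we obtain

$$\Pr\{w(\lambda)=w\}=e^{-\lambda\sum w_lx_l}\int e^{-mg}\,\Pi\sum_{l\in C}w_l\frac{1-e^{-g}}{1-e^{-u_l}}\,dg\ \trianglelefteq\ m\,e^{-\lambda\sum w_lx_l}J(\lambda). \tag{4.7}$$

At $\lambda=0$ this probability does not depend on $w$. Hence $w(0)$ has the posterior distribution.

Almost surely, $w(\lambda)$ changes finitely often as $\lambda$ increases. Each change moves one ball from some $i$ to some $j$ with $x_j<x_i$. If $w$ is the vector after the move, the keys that cross are $\eta_{i,w_i+1}-\lambda x_i$ and $\eta_{j,w_j}-\lambda x_j$. The Jacobian is again $x_i-x_j$. By (4.6), the density of this move satisfies

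$$\begin{aligned}&(x_i-x_j)(w_i+1)w_j\,e^{-\lambda\sum w_lx_l}\int\frac{e^{-mg}\,\Pi}{e^{u_i}-1}\cdot\frac{1-e^{-g}}{1-e^{-u_j}}\,dg\\ &\qquad\trianglelefteq\ (x_i-x_j)(w_i+1)w_j\,e^{-\lambda\sum w_lx_l}\int\frac{e^{-mg}\,\Pi}{e^{u_i}-1}\,dg.\end{aligned} \tag{4.8}$$

*The crossing time.* Now let $w$ comprise the vectors of all strata, and put $T^*(w)=x(d)+\sum w_lx_l$. As $\lambda$ runs over the real line, $T^*(w(\lambda))$ decreases from its largest possible value to $x(d)$. The former exceeds $t$ because $K<1$, and $x(d)\le T\le t$. Hence the process enters $\{T^*\le t\}$ exactly once. If $D$ is the density of the entrance time, then

$$K=\int_{-\infty}^0D(\lambda)\,d\lambda,\qquad 1-K=\int_0^\infty D(\lambda)\,d\lambda. \tag{4.9}$$

A move from $i$ to $j$ that ends at $w$ is the entrance move precisely when

$$T^*(w)\le t<T^*(w)+x_i-x_j. \tag{4.10}$$

Since $x_i-x_j\le b(d)$, (4.10) implies $T^*(w)>T$, and so

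$$e^{-\lambda\{T^*(w)-x(d)\}}\trianglelefteq e^{-\lambda\{T-x(d)\}}.$$

Use (4.8) in the stratum of the move and (4.7) in the others, and sum over all entrance moves. This gives

$$D(\lambda)\trianglelefteq e^{-\lambda\{T-x(d)\}}\sum_{h:\,d_h\ne\varnothing}\Big(\prod_{h'\ne h}m_{h'}J_{h'}(\lambda)\Big)\int e^{-m_hg}\,\Pi_h\sum_{i\in d_h}\frac{\Omega_i}{e^{u_i}-1}\,dg, \tag{4.11}$$

where

$$\Omega_i=\sum_{j\in C_h:\,x_j<x_i}(x_i-x_j)\sum_{w\text{ satisfying (4.10)}}(w_i+1)w_j.$$

*Monotonicity of the coefficients.* Let $a_l=\sum_{w:\,T^*(w)\le t}w_l$. Take distinct $i,j\in C_h$ with $x_i\ge x_j$. For $w_j\ge1$, obtain $w'$ from $w$ by moving one ball from $j$ to $i$. The indicator of (4.10) is $I[T^*(w)\le t]-I[T^*(w')\le t]$, and $(w_i+1)w_j=w'_i(w'_j+1)$. Therefore

$$\sum_{w\text{ satisfying (4.10)}}(w_i+1)w_j=\sum_{w:\,T^*(w)\le t}\{(w_i+1)w_j-w_i(w_j+1)\}=a_j-a_i.$$

The left side is nonnegative, so within a stratum $a_l$ is a nonincreasing function of $x_l$. Consequently

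$$\Omega_i=\sum_{j\in C_h:\,x_j<x_i}(x_i-x_j)(a_j-a_i)$$

is a nondecreasing function of $x_i$ within a stratum.

*Comparison with $\Phi_d$.* The factor $1/(e^{u_i}-1)$ decreases in $x_i$ if $\lambda>0$ and increases in $x_i$ if $\lambda<0$. Let $\bar\Omega_h$ be the average of $\Omega_i$ over $d_h$. Chebyshev's inequality for ordered sums gives

$$\Pi_h\sum_{i\in d_h}\frac{\Omega_i}{e^{u_i}-1}\ \trianglelefteq\ \bar\Omega_h\,\Pi_h\sum_{i\in d_h}\frac1{e^{u_i}-1}=\bar\Omega_h\frac{\partial\Pi_h}{\partial g}.$$

For nonempty $d_h$, the value $\Pi_h(0,\lambda)$ is nonnegative and vanishes when $\lambda<0$. Integration by parts thus yields

$$\int e^{-m_hg}\frac{\partial\Pi_h}{\partial g}\,dg=m_hJ_h(\lambda)-\Pi_h(0,\lambda)\ \trianglelefteq\ m_hJ_h(\lambda).$$

Substituting in (4.11), we find $D\trianglelefteq c\,\Phi_d$, where $c=(\prod_hm_h)\sum_{h:\,d_h\ne\varnothing}\bar\Omega_h$. This constant is positive because an entrance move exists. By (4.9) and $K\le\gamma$,

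$$(1-\gamma)\,c\int_{-\infty}^0\Phi_d\le(1-\gamma)K\le\gamma(1-K)\le\gamma\,c\int_0^\infty\Phi_d.\qquad\square$$

**THEOREM 4.1.** *For every nonnegative population, all $H$, all stratum and sample sizes, and all $\gamma$,*

$$P\{T\ge L_\gamma(S)\}\ge1-\gamma.$$

**PROOF.** The family $A=\{s:L_\gamma(s)>T\}$ is increasing, by the observation following Definition 4.1.

Suppose $s$ is a lowest sample, and let $i$ be a unit of largest value in some nonempty $s_h$. Under the posterior given $s-i$, every imputed value is at most every unobserved value of its stratum. Hence $T^*\le T$ surely, and $s\notin A$.

If $s\in A$, Lemma 4.2 gives (4.2) for every $d=s-i$. Lemma 4.1 completes the proof. □

Let $L'_\gamma$ be the bound (4.1) computed from the values $1-x_i$. Two applications of the theorem give the following interval.

**COROLLARY 4.1.** *If $0\le x_i\le1$ for all $i$, then*

$$P\Big\{L_{\gamma/2}(S)\le T\le\sum_hN_h-L'_{\gamma/2}(S)\Big\}\ge1-\gamma.$$

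## 5. The large-sample bounds

In this section, $0\le x_i\le1$ and $1\le n_h<N_h$. Let $\bar x_h$ and $\hat s_h^2$ be the sample mean and variance in stratum $h$, with $\hat s_h^2=0$ if $n_h=1$. Put

$$\kappa_h=\frac{N_h}{n_h},\qquad v_h=\frac{N_h(N_h-n_h)}{n_h},\qquad \hat T=\sum_hN_h\bar x_h,\qquad \hat\sigma^2=\sum_hv_h\hat s_h^2.$$

Let $z_\gamma$ be the upper $\gamma$ point of the standard normal distribution. Then $\hat T-z_\gamma\hat\sigma$ is the bound of Neyman (1934), including the finite population corrections.

**THEOREM 5.1.** *Let $0\le x_i\le1$ and $1\le n_h<N_h$, and fix $\gamma$. Along any sequence of designs and samples $s$ for which $\sum_h\kappa_h/\hat\sigma\to0$, both $q_\gamma(s)$ and $L_\gamma(s)$ equal*

$$\hat T-z_\gamma\hat\sigma+o(\hat\sigma).$$

*The number of strata may vary along the sequence.*

**PROOF.** Let $d$ be either $s$ or $s-i$, where $i$ attains the minimum in (4.1). Since $b(d)\le1=o(\hat\sigma)$, it suffices to show that $(T^*-\hat T)/\hat\sigma$ is asymptotically standard normal under the posterior given $d$.

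Fix a stratum, omit its subscript, and let $r\in\{n-1,n\}$ be the number of its units in $d$. All implied constants are absolute. Let $\mu_j$ and $\rho_j^2$ be the mean and variance of the values in its Pólya urn when the urn holds $j$ balls, for $r+1\le j\le N+1$. Write $\mu=\mu_{r+1}$ and $\rho=\rho_{r+1}$. Then

$$\mu=\bar x+O(1/n),\qquad \rho^2=\hat s^2+O(1/n).$$

The martingale $(N+1)\mu_j$ starts at $N\bar x+O(\kappa)$ and ends at the posterior stratum total. Its increments are at most $(N+1)/(r+2)\le\kappa$ in absolute value. Their conditional variances sum to

$$V=\sum_{j=r+1}^N\frac{(N+1)^2}{(j+1)^2}\,\rho_j^2,\qquad\text{where}\qquad\sum_{j=r+1}^N\frac{(N+1)^2}{(j+1)^2}=v+O(\kappa^2).$$

The urn average of any function $\psi$ is a martingale. Summing the variances of its increments shows that its variance is at most $1/(r+1)$ times the initial average of $\psi^2$. Apply this to $\psi(x)=x-\mu$ and to $\psi(x)=(x-\mu)^2$. Since $|x-\mu|\le1$,

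$$E^*|\rho_j^2-\rho^2|\le\frac{\rho}{\sqrt n}+\frac{\rho^2}{n},\qquad\text{so that}\qquad E^*|\rho_j^2-\hat s^2|=O\Big(\frac{\hat s}{\sqrt n}+\frac1n\Big).$$

Because $v\le n\kappa^2$ and $\sqrt v\,\hat s\le\hat\sigma$, it follows that

$$E^*|V-v\hat s^2|=O(\kappa\hat\sigma+\kappa^2).$$

Run the independent urns one after another. The resulting martingale starts at $\hat T+o(\hat\sigma)$ and ends at $T^*$. Its increments are uniformly $o(\hat\sigma)$, and the sum of their conditional variances, divided by $\hat\sigma^2$, tends to one in mean. These conditions imply asymptotic normality by the martingale central limit theorem (Hall and Heyde (1980, Chapter 3)). □

If $H=1$ and the sample variance is bounded away from zero, then $\kappa^2/\hat\sigma^2$ is of order $1/n+1/(N-n)$. The hypothesis of Theorem 5.1 then says exactly that $n\to\infty$ and $N-n\to\infty$. Divided by $N$, the interval of Corollary 4.1 is in this case asymptotically the interval (3.14) of Lo (1986), while keeping its coverage guarantee at every sample size.

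## 6. Concluding remarks

The population variables may lie in an arbitrary space. Theorem 3.1 then applies to the number of units in any fixed set, and Theorem 4.1 to the total of any fixed nonnegative function.

Both theorems also cover post-stratification of a simple random sample when the post-stratum sizes are known. Given the sample counts, the design is stratified simple random sampling, so the guarantees hold conditionally on those counts. Post-strata with no sampled unit are allowed.

The guarantees concern one functional at a time and do not assert finite-sample coverage of a simultaneous Bayes band. Example 2.1 shows that Theorem 4.1 needs some correction, but we have not shown that (4.1) is the smallest possible one. For one stratum and a very small sampling fraction, the correction of Rodríguez (2026) can be smaller. We do not know whether $q_\gamma(S)-b(S)$, with no deletion, is always a valid bound.
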